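# The depth of local minima of $L_p$ cost functions in geometric reconstruction problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartley and Schaffalitzky showed that the $L_\infty$ reprojection error in triangulation has a single minimum in the region in front of the cameras. We extend their theorem to the sum of the $p$-th powers of the errors, for every $0<p<\infty$. On the same region this cost can have many local minima, but few of them can be deep. Setting the lowest aside, the cubes of their relative depths add up to at most $11/2$, whatever the number of views, the cameras and the noise. A companion inequality for the basins below a given level leaves a single basin as $p\to\infty$. The tunnels and cavities of the sublevel sets obey bounds of the same form. For general projective cameras the exponent 3 cannot be lowered in any of these bounds. The upper bounds come from a theorem, with exponent $d$, on sums of non-negative, upper semicontinuous, quasi-convex functions on an open convex subset of $\mathbb R^d$. It also covers robust losses and reconstruction with known rotations.

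## 1 The triangulation problem

A point $\mathbf X$ in space is seen by $n$ known cameras $\mathtt P_i$, and $\mathbf x_i$ is the measured position of its $i$-th image. Triangulation estimates $\mathbf X$ by minimizing a norm of the vector of errors

$$f_i(\mathbf X)=\operatorname{dist}(\mathbf x_i,\mathtt P_i\mathbf X).$$

We work in an affine frame, with the cameras scaled so that $\mathbf X$ is in front of $\mathtt P_i$ when the third coordinate of $\mathtt P_i\mathbf X$ is positive. The region $D$ in front of all the cameras is open and convex, and we assume that it is not empty. There each $f_i$ is the norm of an affine map divided by a positive affine function, so the sets $\{f_i<\gamma\}$ are open and convex. For finite $p$, minimizing the $L_p$ norm means minimizing

$$F(\mathbf X)=\sum_{i=1}^n f_i(\mathbf X)^p. \tag{1}$$

**Minimax methods.** Hartley and Schaffalitzky [9, Theorem 3.2] proved that $\max_i f_i$ has a single minimum on $D$. Kahl [12] and Ke and Kanade [13] identified quasi-convexity as the reason and treated many further problems. Olsson, Eriksson and Kahl [17] strengthened this property to pseudo-convexity. Neither property passes to sums.

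**Least-squares methods.** For $p=2$ there can be several minima even with two views [11]. For generic data the cost has 47 complex critical points in three views [18], and $\frac92n^3-\frac{21}2n^2+8n-4$ in $n$ views [16]. This bounds the number of minima, but the bound grows with $n$ and does not distinguish a ripple from a deep valley. Other work gives sufficient conditions for a computed minimum to be global [1, 10]. These say nothing about the instances on which they fail.

**Related counting results.** Clarkson [5] and Matoušek [15] bounded the number of locally optimal solutions that violate at most $k$ constraints of a linear or LP-type program, independently of the number of constraints. Li [14] applied this approach to triangulation with outliers. Power sums of depths were bounded for Lipschitz functions in [6], in terms of the Lipschitz constant. The cost (1) has no uniform Lipschitz constant.

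**The result of this paper.** We bound the depths of all the topological features of (1) by absolute constants (Theorem 3.5). In particular, at most $5.5/\varepsilon^3$ minima besides the lowest have relative depth $\varepsilon$ or more. No genericity or small-noise assumption is needed. We know of no earlier bound of this kind that is independent of $n$, even for $p=2$.

## 2 Multiple minima

Let $D\subset\mathbb R^d$ be open and convex. Call $g:D\to[0,\infty]$ *admissible* if $\{g<\gamma\}$ is open and convex for every real $\gamma$. Equivalently, $g$ is upper semicontinuous and quasi-convex. The functions $f_i^p$ are admissible. For a finite sum $F$ of admissible functions, write $D_T=\{\theta\in D:F(\theta)<T\}$.

**Depth.** Take any finite list of points $\theta_0,\dots,\theta_r$ of finite cost, for instance local minima. Order it so that the values $b_a=F(\theta_a)$ are non-decreasing. For $a\ge1$, the *escape level* $e_a$ is the infimum, over paths in $D$ from $\theta_a$ to an earlier point of the list, of the maximum of $F$ on the path. The *relative depth* of $\theta_a$ is $1-b_a/e_a$, taken to be zero when $e_a=b_a$.

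**Features.** A sublevel set may have tunnels and cavities as well as separate components. To treat them together we use reduced singular homology $\tilde H_j$ with real coefficients. A *system of $j$-features* is a finite list of triples $(z_a,b_a,e_a)$, with $b_a<e_a\le\infty$, such that

- $z_a$ is a reduced $j$-cycle supported in $\{F\le b_a\}$;
- for every real $T$, the cycles $z_a$ with $b_a<T\le e_a$ are linearly independent in $\tilde H_j(D_T)$.

The relative depth of a feature is again $1-b_a/e_a$.

The points of positive depth in a list give a system of 0-features, with $z_a=[\theta_a]-[\theta_0]$. Indeed, if $b_a<T\le e_a$, the component of $D_T$ containing $\theta_a$ contains no earlier point of the list.

When the reduced homology of the sublevel sets has a persistence barcode [19], any finitely many bars form a system after an arbitrarily small shortening at each end. Our upper bounds therefore hold for the whole barcode.

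The next example shows that features of all three kinds can be numerous.

**Proposition 2.1.** *Let $0<p<\infty$ and $k\ge2$. There is a triangulation problem with $n=3k$ projective cameras, having distinct finite centres, with the following property. For each $j=0,1,2$, the cost (1) on $D$ has a system of at least $(k-1)^3$ $j$-features, all with the same levels $b,e$ and with relative depth at least $1/(2n)$.*

*Proof.* Let $X_1,X_2,X_3$ be affine coordinates, with these three indices read cyclically, and put $Z=1-X_1-X_2-X_3$. Choose $\Lambda>1$ with

$$\Big(\frac{\Lambda-1}{\Lambda+1}\Big)^p\ge1-\frac1{12k},$$

and let $h_r=\Lambda^{3r}$. For $s=1,2,3$ and $r=1,\dots,k$ take the camera

$$\mathbf X\mapsto\big(X_s-h_rZ,\ \ \pm\kappa(X_{s+1}-rX_{s+2}),\ \ X_s+h_rZ\big)^\top,$$

where $\kappa>0$ is small. Its centre is given by $X_s=0$, $X_{s+1}=r/(r+1)$, $X_{s+2}=1/(r+1)$. Choose the sign to make the determinant of its left $3\times3$ block positive. Every measured point is the image origin.

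At a point of $D$ with $Z\le0$, each error is at least 1, so $F\ge n$. Where $Z>0$, put $\xi_s=X_s/Z>-h_1$. Then

$$F\ge\phi(\xi_1)+\phi(\xi_2)+\phi(\xi_3),\qquad \phi(\xi)=\sum_{r=1}^k\Big|\frac{\xi-h_r}{\xi+h_r}\Big|^p .$$

The box $B$ defined by $h_1\le\xi_s\le h_k$ is a compact subset of $D$. Choose $\kappa$ so that the two sides of this inequality differ by at most $1/4$ on $B$.

The $r$-th term of $\phi$ vanishes at $h_r$ and is at most 1 for $\xi>0$. It is at least $1-1/(12k)$ outside $(h_r/\Lambda,\Lambda h_r)$. Hence:

- $\phi\le k$ for $\xi>0$, and $\phi(h_r)\le k-1$;
- $\phi\ge k-1-\frac1{12}$ everywhere;
- $\phi\ge k-\frac1{12}$ on the *gaps* $[\Lambda h_r,\,h_{r+1}/\Lambda]$, $1\le r<k$.

The planes $\xi_s=h_r$ divide $B$ into a grid. Let $B_j$ be its $j$-skeleton, and put

$$b=n-3+j+\tfrac14,\qquad e=n-2+j-\tfrac14 .$$

The estimates give $F\le b$ on $B_j$. They also show that a point of $D_e$ has $Z>0$ and has at most $j$ coordinates $\xi_s$ in gaps.

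Let $\psi:\mathbb R\to[h_1,h_k]$ be the continuous non-decreasing function that maps the $r$-th gap linearly onto $[h_r,h_{r+1}]$ and is locally constant elsewhere. Applied to each coordinate, it maps $D_e$ into $B_j$. It maps every cell of $B_j$ into itself, so its restriction to $B_j$ is homotopic to the identity. Thus $\tilde H_j(B_j)$ injects into $\tilde H_j(D_T)$ for $b<T\le e$.

For $j=0,1,2$ the dimension of $\tilde H_j(B_j)$ is $k^3-1$, $(k-1)^2(2k+1)$ and $(k-1)^3$ respectively. Finally, $1-b/e=1/(2e)\ge1/(2n)$. ∎

## 3 $L_p$ cost function

The example has on the order of $\varepsilon^{-3}$ features of relative depth $\varepsilon$. We now show that nothing worse can happen. Define constants by

$$c_{d,0}=c_{d,d-1}=1,\qquad c_{d,j}=2^{d-1}(c_{d-1,j}+c_{d-1,j-1})\quad(0<j<d-1).$$

For $d=3$ they are $1,8,1$. An open subset of $\mathbb R^d$ has no homology in degrees $j\ge d$.

**Theorem 3.1.** *Let $F=g_1+\dots+g_n$ be a sum of admissible functions on an open convex set $D\subset\mathbb R^d$, with $m=\inf F<\infty$. Let $0\le j<d$. Every system of $j$-features satisfies*

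$$\sum_a\big(\min(e_a,T)-b_a\big)_+^d\le c_{d,j}\big(T^d-(T-m)^d\big)\qquad\text{for all }T>m, \tag{2}$$

*where $u_+=\max(u,0)$. Moreover, all the $e_a$ are finite and*

$$\sum_a\Big(1-\frac{b_a}{e_a}\Big)^d\le c_{d,j}\,d\Big(1+\frac12+\dots+\frac1d\Big). \tag{3}$$

*For every $T>m$, the connected components $U$ of $D_T$ satisfy*

$$\sum_U\Big(1-\frac{\inf_UF}{T}\Big)^d\le1. \tag{4}$$

The proof replaces $F$ by a function counting the convex sets that miss a point. To these sets we attach a polynomial ideal, whose dimension in each degree is bounded by a count of monomials. A feature that lasts for $\delta$ levels then accounts for at least a constant times $\delta^d$ dimensions. We begin with the linear algebra behind this last step.

### 3.1 Two lemmas on graded modules

All polynomial variables have degree one. For a finite-dimensional graded $\mathbb R[t]$-module $H$, let $\rho_H(s)=\dim t^sH$. Put $W_1(H)=\dim H$ and

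$$W_q(H)=\sum_{s_1,\dots,s_{q-1}\ge0}\rho_H(s_1+\dots+s_{q-1})\qquad(q\ge2).$$

These numbers do not increase on passing to a quotient.

Suppose that vectors $t^iu_a$, $0\le i<\delta_a$, are linearly independent in $H$. Then $\rho_H(s)\ge\sum_a(\delta_a-s)_+$, and so

$$W_q(H)\ge\sum_a\binom{\delta_a+q-1}{q}\ge\frac1{q!}\sum_a\delta_a^q. \tag{5}$$

The first lemma is an analogue, for ranks, of the subadditivity of bar counts in [4, Theorem 3.1].

**Lemma 3.2.** *If $0\to A\to H\to B\to0$ is an exact sequence of such modules, then $W_q(H)\le2^{q-1}\big(W_q(A)+W_q(B)\big)$.*

*Proof.* The space $t^sH$ maps onto $t^sB$, so $t^sH=(A\cap t^sH)\oplus L$ for a subspace $L$ of dimension $\rho_B(s)$. Hence $t^{2s}H\subset t^sA+t^sL$, and

$$\rho_H(2s)\le\rho_A(s)+\rho_B(s).$$

In the sum defining $W_q(H)$, round each $s_i$ down to an even number. No term decreases, and each even tuple occurs $2^{q-1}$ times. ∎

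The second lemma is in the spirit of Green's restriction to a general hyperplane [8].

**Lemma 3.3.** *Let $H$ be a finite-dimensional graded $\mathbb R[t,y]$-module, and put $\ell_\alpha=y-\alpha t$. For all but finitely many real $\alpha$, and all $q\ge2$,*

$$W_q(H/\ell_\alpha H)\le W_{q-1}(H),\qquad W_q(\ker\ell_\alpha)\le W_{q-1}(H).$$

*Proof.* Take any $\alpha$ for which the rank of $\ell_\alpha$ on $H$ is maximal. This excludes finitely many values. The $\mathbb R[t]$-module $A=H/\ell_\alpha H$ is a direct sum of graded cyclic modules, say of dimensions $\delta_a$. Thus $\rho_A(s)=\sum_a(\delta_a-s)_+$. Lift their generators to homogeneous elements $u_a\in H$.

The vectors $t^iu_a$ with $i<\delta_a$ span $H/\ell_\beta H$ when $\beta=\alpha$, and therefore for all but finitely many $\beta$. By the maximality of the rank, they are then a basis.

We claim that the vectors $t^iy^lu_a$ with $i+l<\delta_a$ are independent in $H$. It suffices to consider a homogeneous relation $\sum_aw_a(t,y)u_a=0$, where each $w_a$ that occurs is a form of degree $i_a<\delta_a$. Modulo $\ell_\beta H$ it reads

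$$\sum_aw_a(1,\beta)\,t^{i_a}u_a=0.$$

So $w_a(1,\beta)=0$ for infinitely many $\beta$, and $w_a=0$. This proves the claim.

Those of the vectors with $i\ge s$ lie in $t^sH$. Counting them gives

$$\rho_H(s)\ge\sum_{l\ge0}\rho_A(s+l),$$

and summation gives the first inequality. For the second, apply the first to the dual module $H^*$. We have $H^*/\ell_\alpha H^*=(\ker\ell_\alpha)^*$, and transposition preserves ranks. ∎

### 3.2 Counting missed convex sets

Let $Q\subset\mathbb R^d$ be a non-empty convex polytope. Let $K_1,\dots,K_N$ be convex polytopes in $Q$, possibly empty or repeated. Put

$$v(\theta)=\#\{i:\theta\notin K_i\},\qquad \mu=\min_Qv,\qquad Q_k=\{\theta\in Q:v(\theta)\le k\}.$$

**Proposition 3.4.** *Let $k\ge\mu$ and $0\le j<d$. Let $H=\bigoplus_{i=\mu}^k\tilde H_j(Q_i)$, where $t$ acts through the inclusions $Q_i\subset Q_{i+1}$ and kills the last summand. Then*

$$W_d(H)\le c_{d,j}\,\Delta,\qquad\text{where }\ \Delta=\binom{k+d}d-\binom{k-\mu+d}d .$$

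We use one standard fact, a consequence of the Auslander–Buchsbaum formula and prime avoidance [3, Chapter 1].

> **(R)** Let $M$ be a finitely generated graded module over a real polynomial ring $R$ in $r$ variables, with a graded free resolution of length less than $r$. Then every linear form $\ell$ outside a finite union of proper subspaces acts injectively on $M$. For such $\ell$, the resolution reduced modulo $\ell$ is a free resolution of $M/\ell M$ over $R/(\ell)$.

The complex in Step 1 below is a cellular resolution in the sense of Bayer and Sturmfels [2]. Labelling cells by the convex sets that miss them is due to Fløystad [7], in work on Helly's theorem. The description of persistence by graded $\mathbb R[t]$-modules in Step 4 is from [19].

*Proof. Step 1: a resolution.* By adding copies of $Q$ to the family, assume that $N\ge d+1$. Triangulate $Q$ so that every $K_i$ is a subcomplex. For a simplex $\sigma$ let $V(\sigma)=\{i:\sigma\not\subset K_i\}$. Then $V(\tau)\subset V(\sigma)$ for each face $\tau$ of $\sigma$, and $Q_i$ is the subcomplex of simplices with $|V(\sigma)|\le i$. Fix a vertex $o$ with $|V(o)|=\mu$.

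Let $S=\mathbb R[\lambda_1,\dots,\lambda_N]$, and write $\lambda^V=\prod_{i\in V}\lambda_i$. Let $C_j$ be the free $S$-module on the oriented $j$-simplices, where $\sigma$ has degree $|V(\sigma)|$. Define

$$\partial\sigma=\sum_{\tau\text{ a facet of }\sigma}\pm\lambda^{V(\sigma)\setminus V(\tau)}\,\tau$$

with the usual signs, and map each vertex $\sigma$ to $\lambda^{V(\sigma)}\in S$. We claim that

$$0\to C_d\to\dots\to C_0\to S \tag{6}$$

is exact.

The complex is graded by exponent vectors $\omega\in\mathbb N^N$, with $\sigma$ carrying the exponent vector of $\lambda^{V(\sigma)}$. The part of $C$ in multidegree $\omega$ has one basis element for each $\sigma$ with $V(\sigma)\subset\operatorname{supp}\omega$. It is therefore the simplicial chain complex of the convex set $Q\cap\bigcap_{\omega_i=0}K_i$. If this set is empty, that part of $C$ is zero. Otherwise its augmented chain complex is exact. The claim follows.

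*Step 2: reduction to $d$ variables.* The sequence (6) is a free resolution of its cokernel, of length at most $d+1$. Apply (R) repeatedly until $d+1$ variables remain. Here and below, choose each linear form so that none of the images of the $\lambda_i$ becomes zero. This excludes finitely many lines.

We obtain a polynomial ring $R'$ in $d+1$ variables over which (6) is still exact. So the reduced complex $C'$ resolves a homogeneous ideal $J\subset R'$.

The submodule $R'o\subset C'_0$ maps isomorphically onto the ideal $(u)\subset J$, where $u=\lambda^{V(o)}$ is a non-zero form of degree $\mu$. By the long exact homology sequence, $C'/R'o$ is a free resolution of $J/(u)$, of length at most $d$. Counting monomials gives

$$\dim\big(J/(u)\big)_k\le\dim R'_k-\dim R'_{k-\mu}=\Delta .$$

Apply (R) once more, to $J/(u)$. This gives a free resolution $G^1$ of a module $M$ over a ring in $d$ variables, which we write as $\mathbb R[t,y_2,\dots,y_d]$. Since the linear form acts injectively, $\dim M_i=\dim(J/(u))_i-\dim(J/(u))_{i-1}$. Therefore

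$$\sum_{i\le k}\dim M_i\le\Delta. \tag{7}$$

*Step 3: reduction to one variable.* For $q=2,\dots,d$ we choose $\ell=y_q-\alpha_qt$ and set $G^q=G^{q-1}/\ell G^{q-1}$. Let $H_j^q$ be the homology module $H_j(G^q)$ modulo its part in degrees greater than $k$. It is finite-dimensional. We show by induction on $q$ that

$$W_q(H_j^q)\le c_{q,j}\Delta\quad(0\le j<q),\qquad H_j^q=0\quad(j\ge q). \tag{8}$$

For $q=1$ this is (7), together with the fact that $G^1$ is a resolution.

For $q\ge2$, choose $\alpha_q$ so that Lemma 3.3 applies to every $H_j^{q-1}$, regarded as an $\mathbb R[t,y_q]$-module. Multiplication by $\ell$ is injective on the free complex $G^{q-1}$, and its cokernel is $G^q$. The long exact homology sequence, taken in degrees at most $k$, gives

$$0\to A\to H_j^q\to B\to0 .$$

Here $A=H_j^{q-1}/\ell H_j^{q-1}$. Up to a shift of degree, $B$ is the kernel of $\ell$ on $H_{j-1}^{q-1}$ modulo its part in degree $k$. Lemma 3.3 gives

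$$W_q(A)\le W_{q-1}(H_j^{q-1}),\qquad W_q(B)\le W_{q-1}(H_{j-1}^{q-1}).$$

If $j=0$ then $B=0$, and if $j=q-1$ then $A=0$. In both cases (8) follows with constant 1. If $j\ge q$, both modules vanish. In the remaining cases, Lemma 3.2 gives (8) with the constant $2^{q-1}(c_{q-1,j}+c_{q-1,j-1})=c_{q,j}$.

*Step 4: identification.* In $G^d$ each $\lambda_i$ has become $\beta_it$, for a real number $\beta_i\ne0$. Divide each basis element $\sigma$ by $\prod_{i\in V(\sigma)}\beta_i$. The boundary map becomes

$$\partial\sigma=\sum_\tau\pm t^{|V(\sigma)|-|V(\tau)|}\tau,$$

with $o$ set to zero. For $i\ge\mu$, the part of $G^d$ in degree $i$ is thus the chain complex of the pair $(Q_i,o)$, and $t$ acts by inclusion. For $i<\mu$ it is zero. Hence $H_j^d\cong H$, and (8) with $q=d$ completes the proof. ∎

For $j=0$ the bound can be attained. Take $k+d$ hyperplanes in general position and intersect them with a large $Q$. Then $\mu=k$, and $Q_k$ consists of $\binom{k+d}d$ points.

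### 3.3 Proof of Theorem 3.1

**Proof of (2).** Fix $T>m$ and a small $\eta>0$. Each point $\theta$ in the support of a cycle $z_a$ is the centre of a closed cube in $D$ on which $g_i<g_i(\theta)+\eta$ for all $i$. By compactness, finitely many such cubes cover each support.

Let $P$ consist of the corners of these cubes, together with one point at which $F<m+\eta$. All the $g_i$ are finite on $P$. Put

$$Q=\operatorname{conv}P,\qquad K_{il}=\operatorname{conv}\{\theta\in P:g_i(\theta)\le l\eta\}\quad(1\le i\le n,\ 1\le l\le L),$$

with $L$ so large that every $K_{iL}$ equals $Q$. We apply Proposition 3.4 to this family.

Write $v=\sum_iv_i$, where $v_i(\theta)$ counts the $l$ with $\theta\notin K_{il}$. These sets increase with $l$, so a point $\theta\in Q$ lies in $K_{il}$ for $l=v_i(\theta)+1$. Quasi-convexity gives $g_i\le\eta(v_i+1)$, and hence

$$F\le\eta(v+n)\quad\text{on }Q. \tag{9}$$

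Conversely, if $\theta$ is in the convex hull of points of $P$ at which $g_i\le\gamma$, then $v_i(\theta)\le\gamma/\eta$. It follows that $\mu\le m/\eta+1$. It also follows that $z_a$ is supported in $Q_{k_a}$, where $k_a=\lceil b_a/\eta\rceil+n$.

Let $k=\lfloor T/\eta\rfloor$, which is at least $\mu$ for small $\eta$. For an integer $s$ put $T_s=\eta(s+n+1)$. Call $a$ *alive* at $s$ if $k_a\le s\le k$ and $T_s\le e_a$. Let $\delta_a$ be the number of such $s$.

By (9), $Q_s\subset D_{T_s}$. If $a$ is alive at $s$, then $b_a<T_s\le e_a$. So the cycles alive at $s$ are independent in $\tilde H_j(D_{T_s})$, and therefore in $\tilde H_j(Q_s)$.

For $\delta_a>0$, let $u_a$ be the class of $z_a$ in $\tilde H_j(Q_{k_a})$. We have shown that the vectors $t^iu_a$, $0\le i<\delta_a$, are independent in $H$. By (5) and Proposition 3.4,

$$\sum_a(\eta\delta_a)^d\le c_{d,j}\,d!\,\eta^d\left[\binom{k+d}d-\binom{k-\mu+d}d\right].$$

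As $\eta\to0$, we have $\eta\delta_a\to(\min(e_a,T)-b_a)_+$ and $d!\,\eta^d\binom{k+d}d\to T^d$. Also, for small $\eta$,

$$d!\,\eta^d\binom{k-\mu+d}d\ge\big(\eta(k-\mu)\big)^d\ge(T-m-2\eta)^d .$$

This proves (2).

**Proof of (3).** The right side of (2) is $O(T^{d-1})$ as $T\to\infty$, so every $e_a$ is finite. If $m=0$, then (2) shows that there are no features at all.

Suppose that $m>0$. Multiply (2) by $d\cdot T^{-d-1}$ and integrate over $T>m$. Since $e_a>b_a\ge m$, the range $T\ge e_a$ alone contributes $(1-b_a/e_a)^d$ to the $a$-th term on the left. On the right, the substitution $w=m/T$ gives

$$c_{d,j}\,d\int_0^1\frac{1-(1-w)^d}{w}\,\mathrm dw=c_{d,j}\,d\sum_{i=1}^d\frac1i .$$

**Proof of (4).** Choose one point from each of finitely many components of $D_T$, and list them as $\theta_0,\dots,\theta_r$ in order of cost. All their escape levels are at least $T$. Since $b_0\ge m$, inequality (2) with $j=0$ gives

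$$\sum_{a\ge1}(T-b_a)^d\le T^d-(T-b_0)^d .$$

Let each $b_a$ approach the infimum of $F$ on its component, and take the supremum over finite sets of components. ∎

### 3.4 Application to triangulation

Taking $d=3$ and $g_i=f_i^p$ gives our extension of the single-minimum theorem.

**Theorem 3.5.** *Let $0<p<\infty$, and consider the cost (1) on the region in front of any number of known cameras.*

1. *For every $T>0$, the components $U$ of $\{F<T\}$ satisfy*
$$\sum_U\big(1-\inf\nolimits_UF/T\big)^3\le1 .$$
2. *In any finite list of local minima, ordered by cost, the cubes of the relative depths of all but the first add up to at most $11/2$. For a system of 1-features the corresponding sum is at most $44$, and for a system of 2-features it is at most $11/2$.*
3. *If the exponent 3 is replaced by a smaller positive number, each of these four sums is unbounded over triangulation problems with projective cameras.*

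*Proof.* Parts 1 and 2 are (4) and (3), since $3(1+\frac12+\frac13)=\frac{11}2$. For part 3 use Proposition 2.1, taking $j=0$ and $T=e$ for the sum in part 1. With exponent $s<3$, each sum is at least $(k-1)^3(6k)^{-s}$, which tends to infinity with $k$. ∎

Thus, for each $p$ and each $j=0,1,2$, the largest possible number of $j$-features of relative depth at least $\varepsilon$ is of order exactly $\varepsilon^{-3}$ as $\varepsilon\to0$.

**The limit $p\to\infty$.** Suppose that $\{\max_if_i<\gamma\}$ had two components, containing points $\mathbf X$ and $\mathbf X'$. Take $T=\gamma^p$. The set $\{F<T\}$ is contained in $\{\max_if_i<\gamma\}$, and both $F(\mathbf X)/T$ and $F(\mathbf X')/T$ tend to zero as $p\to\infty$. Part 1 would then give $2\le1$. So the $L_\infty$ cost has at most one basin at every level, and hence at most one strict local minimum. In this form, the theorem of [9] is the limiting case of part 1.

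## 4 Multiple-view reconstruction

Consider the second problem of [9]. There are $n$ calibrated cameras with known rotations and unknown centres $\mathbf C_i$, and $n'$ unknown points $\mathbf X_l$. Unit vectors $\mathbf x_{il}$ are measured for some pairs $(i,l)$.

Fixing translation and scale by linear equations leaves an affine space of dimension $d=3(n+n')-4$. The cheirality conditions $\mathbf x_{il}\cdot(\mathbf X_l-\mathbf C_i)>0$ define an open convex subset of it, which we assume to be non-empty. On this set the tangent of the angular error,

$$f_{il}=\frac{\|\mathbf x_{il}\times(\mathbf X_l-\mathbf C_i)\|}{\mathbf x_{il}\cdot(\mathbf X_l-\mathbf C_i)},$$

is admissible. Hence (2), (3) and (4) hold for $\sum f_{il}^p$ with this value of $d$.

The errors in homography estimation and camera resection have the same form [12], once all depths are required to be positive and one is normalized to 1. There $d=8$ and $d=11$ respectively, however many correspondences are used.

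## 5 Robust triangulation

Theorem 3.1 also allows outliers, including views in which the point is behind the camera. Take $D=\mathbb R^3$, and put $f_i=\infty$ at points that are not in front of camera $i$.

Let $L_i:[0,\infty]\to[0,\infty]$ be non-decreasing and right-continuous. Each set $\{L_i(f_i)<\gamma\}$ is empty, is all of $\mathbb R^3$, or has the form $\{f_i<r\}$ with $r\le\infty$. So $L_i(f_i)$ is admissible. Parts 1 and 2 of Theorem 3.5 therefore hold for $\sum_iL_i(f_i)$, provided that it is finite somewhere. This includes the Huber, Cauchy and truncated quadratic losses.

For the plain count of outliers, Proposition 3.4 applies directly. Let $O_i=\{f_i<\gamma\}$, and let $Y$ be the set of points missed by at most $k$ of the $O_i$. Given finitely many cycles in $Y$, cover their supports by finitely many cubes centred on them, each contained in all the $O_i$ that contain its centre. Let $P$ be the set of corners, $Q=\operatorname{conv}P$ and $K_i=\operatorname{conv}(P\cap O_i)$. The cycles then lie in $Q_k\subset Y$. Since $\dim\tilde H_j(Q_k)\le W_3(H)$, we obtain

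$$\dim\tilde H_j(Y)\le c_{3,j}\left[\binom{k+3}3-1\right]\qquad(j=0,1,2).$$

For $j=0$ this is a bound of the kind known from [5, 15]. The same cubic order holds for the tunnels and cavities of $Y$.

## 6 Pros and cons of $L_p$ fitting

The usual objection to a sum of errors is that its cost surface may grow more complicated as views are added. Theorem 3.5 limits this objection. The number of minima may grow without bound, but the number of any given relative depth cannot. The same holds for robust losses, which tolerate outliers as the $L_\infty$ cost does not.

The theorem describes the cost surface and is not a convergence result. A shallow minimum can still stop a descent method. The bounds also weaken quickly as $d$ grows, so they say most about problems with few parameters and many measurements.

We have proved that the exponent is optimal, but we do not claim this for the constants $11/2$ and $44$. The cameras of Proposition 2.1 are far from having square pixels, and we have not determined whether a smaller exponent suffices for calibrated cameras with a limited field of view.

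## 7 Conclusions

The single minimum of the $L_\infty$ cost is the limit of an inequality that holds for every $L_p$ cost. Although a sum of non-negative quasi-convex errors need not be quasi-convex, the number of its deep topological features is controlled by the dimension of the parameter space alone. For triangulation in front of general projective cameras, the worst-case number of features of relative depth at least $\varepsilon$ is of order $\varepsilon^{-3}$, with an upper bound that holds for every number of views.
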